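# On the Accuracy Lost by Universal Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal learning algorithm of Goldreich and Ron reaches error $\epsilon$ by emulating learners that reach error $\epsilon/2$. We study the price of removing this loss. Fix sufficiently small error and confidence parameters, and consider learners that choose their sample size in advance. We give a universal algorithm that matches the accuracy of every such learner in expected time $O(\tau^{5/3})$, where $\tau$ is the learner's running time plus the time to evaluate its hypothesis. Standard boosting gives $O(\tau^2)$. For every exponent below $5/3$, we construct an oracle relative to which no universal algorithm achieves it.

## 1 Introduction

Goldreich and Ron [4] carried Levin's universal search [8] over to PAC learning. Their algorithm emulates all learners side by side, and halts once some hypothesis passes a test on fresh examples. They obtained the following guarantee.

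**Theorem 1** ([4, Theorem 4], time bound¹): *There is an algorithm* U *with the following property. If a class can be PAC-learned in time $t(\epsilon,\delta)$, using hypotheses that are evaluated in time $T$, then* U *learns it in expected time*
$$O\!\left(t(\epsilon/2,\delta/2)+\frac{\log(1/\delta)}{\epsilon}\cdot T\right).$$

Here U is compared with learners that solve a harder problem than its own. The loss in $\delta$ can be removed by repetition (cf. [5]). The loss in $\epsilon$ is more serious, since no efficient test separates error $\epsilon$ from error slightly above $\epsilon$. One remedy is to improve a hypothesis before testing it, using

**Proposition 2** (Schapire [10]): *Suppose a learner achieves error $\epsilon<1/2$ under every distribution. Then the majority of three of its hypotheses, obtained under suitably filtered distributions, has error at most $3\epsilon^2-2\epsilon^3$.*

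Filtering evaluates a hypothesis on every training example. Hence, if we call $\tau=t(\epsilon,\delta)+T$ the *cost* of the learner, this remedy gives a universal algorithm with running time $O(\tau^2)$. We prove

**Theorem 3** (the price of equal accuracy – informal version): *Fix $\epsilon\le 1/4$ and $\delta\le 1/200$. There is a universal algorithm that reaches error $\epsilon$ in expected time $O(\tau^{5/3})$ whenever some learner, whose sample size is fixed in advance, reaches error $\epsilon$ at cost $\tau$. For every smaller exponent, there is an oracle relative to which no such algorithm exists.*

The formal version gives the full trade-off between the loss in accuracy and the number of hypothesis evaluations. We also exhibit a class, again relative to an oracle, for which the bound of Theorem 1 is nearly $\tau^2$. The oracle lower bound covers every construction that works by emulation, including that of [4] and ours. We do not prove it without an oracle. For learning under the uniform distribution, however, we prove an exponential lower bound with no oracle and no assumption (Section 2.7).

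The closest earlier work is [4] together with [10]. Nakkiran [9] gives a universal learner that matches asymptotic learning rates when the sample size is chosen externally, so that the question of when to halt does not arise. The lower bounds for boosting that we know of concern the number of calls to the learner [3], of examples [7], or of parallel rounds [6]. Ours concerns evaluations, and holds even if polynomially many calls and examples are free.

¹ The statement in [4] also asserts a simultaneous bound on the sample size, which was refuted by Soloveichik [12]. The time bound is unaffected.

## 2 Formal Setting

### 2.1 Definition of the model

A concept class is a sequence $\mathcal C=\{\mathcal C_n\}$ of sets of boolean functions on $\{0,1\}^n$. A learner receives $n$, $\epsilon$ and $\delta\le 1/2$. It may draw examples $(x,c(x))$, where $c\in\mathcal C_n$ is an unknown target and $x$ comes from an unknown distribution $D$. It outputs a hypothesis $h$ together with a deterministic procedure for evaluating it. The *error* of $h$ is $\Pr_{x\sim D}[h(x)\ne c(x)]$, where an evaluation that does not halt counts as a mistake.

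The learner *succeeds at* $(n,\epsilon,\delta)$ if, for every $c\in\mathcal C_n$ and every $D$, the error is at most $\epsilon$ with probability at least $1-\delta$. It *PAC-learns* $\mathcal C$ if it succeeds at all parameter values.

We say that a learner has *resources* $(t,s,T)$ at given parameters if it first computes $s$ from these parameters, draws $s$ examples, always halts within $t$ steps, and outputs a hypothesis that is evaluated within $T$ steps. If $s$ depends on a bound on the size of the target, then this bound is given to the universal algorithm as well.

Algorithms run on a random-access machine. Drawing an example takes $n$ steps, so $t\ge ns$, and we assume $T\ge n$. As in [4], we ignore the cost of arithmetic on the parameters. Relative to an oracle, both the learner and the evaluation procedure may make queries, and a query of length $L$ takes $L$ steps.

An algorithm is *universal* if it PAC-learns every class that can be learned in polynomial time with polynomially evaluatable hypotheses. Such an algorithm must succeed on *every* target $c$. Indeed, the class that consists of $c$ in one dimension and of the zero function in all others is learned by a program with a built-in table. Apart from its running time, this is the only property of a universal algorithm used in our lower bounds. In particular, its own hypotheses may take arbitrarily long to evaluate.

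### 2.2 Main Results

Let $\beta\in[0,1/2]$ be the permitted *loss*. The universal algorithm must reach error $\epsilon$, and it is compared with learners that reach error $\epsilon_0=(1-\beta)\epsilon$. For a learner that uses $s$ examples, put
$$q=\frac{\ln(1/\delta)}{\epsilon},\qquad \gamma=\min\left\{\frac12,\left(\frac qs\right)^{1/3}\right\},\qquad k=\frac{q}{(\beta+\gamma)^2}. \tag{1}$$
For $\beta=1/2$ we have $k=\Theta(q)$, as in Theorem 1. For $\beta=0$ we have $k=\Theta(q+s^{2/3}q^{1/3})$.

**Theorem 4** (upper bound): *There is a universal algorithm* U*, which takes $\beta$ as an additional input, such that the following holds for $\epsilon\le1/4$. Suppose a learner* A *for $\mathcal C$ succeeds at $(n,\epsilon_0,\delta)$ with resources $(t,s,T)$. Then, on input $(n,\epsilon,\delta,\beta)$ and any target in $\mathcal C_n$, algorithm* U *runs in expected time $O(t+kT)$. The hidden constant depends only on* A*. The same holds relative to every oracle.*

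In the next theorem the parameters are functions of $n$, computable in time $O(ns)$.

**Theorem 5** (matching lower bound, relative to an oracle): *Let $s$ and $T\ge n$ be polynomially bounded, and suppose that for all large $n$,*
$$0\le\beta\le\tfrac12,\qquad \epsilon\le\tfrac14,\qquad 2^{-n/10}\le\delta\le\tfrac1{200},\qquad \epsilon s\ge n^3.$$
*Then there are an oracle and a class $\mathcal C$, learnable in polynomial time relative to this oracle, such that:*

1. *Some learner for $\mathcal C$ succeeds at $(n,\epsilon_0,\delta)$ with resources $(O(ns),s,O(T))$.*
2. *Every algorithm that is universal relative to the oracle, when run on $\mathcal C$ with parameters $(n,\epsilon,\delta)$ under the uniform distribution, takes expected time at least $kT/900$ for infinitely many $n$.*

**Theorem 6** (halving the error may nearly square the cost, relative to an oracle): *In Theorem 5, let $\beta=0$, $\epsilon=1/4$, $\delta=1/200$ and $T=ns$. The oracle and the class can be chosen so that the following also holds. For every learner for $\mathcal C$ that succeeds at $(n,\epsilon/2,\delta)$ for all $n$, the worst-case learning time or the worst-case evaluation time exceeds $ns^2/1000$ for infinitely many $n$.*

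To obtain Theorem 3, take $\beta=0$ and constant $\epsilon,\delta$. Since $s\le\tau$, Theorem 4 gives time $O(\tau^{5/3})$. For the lower bound, take $s=n^a$ and $T=n^{a+1}$, where $a\ge4$ is an integer. The learner of Theorem 5 then has cost $O(n^{a+1})$, whereas a universal algorithm needs time $\Omega(n^{5a/3+1})$ infinitely often. In the setting of Theorem 6, the bound of Theorem 1 is $\Omega(n^{2a+1})$ infinitely often, whichever learner is substituted in it. As $a$ grows, the ratios of the three exponents tend to $1:\frac53:2$.

### 2.3 Overview of Proofs

Think of $\epsilon$ and $\delta$ as constants and of $\beta$ as zero.

The algorithm applies a filter like Schapire's to only a random $\gamma$ fraction of the examples, and passes on the rest unexamined. This takes $O(\gamma s)$ evaluations. We show that three calls to the learner still lower the error by $\Omega(\gamma)$. Such a margin can be confirmed with $O(1/\gamma^2)$ further evaluations, and the two costs balance at $\gamma=s^{-1/3}$.

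The lower bound forces a universal algorithm to pay one of these two costs. The oracle offers a public hypothesis, slow to evaluate, whose error under the uniform distribution is $\epsilon-\Theta(\gamma)$. It releases a better hypothesis only when shown a set of $s$ points that contains a surplus of $\Omega(\gamma s)$ mistakes of the public one.

A learner designed for this oracle submits its sample and trusts the answer. A universal algorithm cannot trust the answer, because the target might be one on which the public hypothesis has error $\epsilon+\Theta(\gamma)$. Ruling this out takes $\Omega(1/\gamma^2)$ evaluations, and collecting the surplus of mistakes takes $\Omega(\gamma s)$.

The probabilistic inequalities used below are listed in the Appendix.

### 2.4 Proof of Theorem 4

For a set $F\subseteq\{0,1\}^n$, let $D_F$ be the distribution proportional to
$$D(x)\cdot\bigl(1-\gamma+\gamma\mathbf 1_F(x)\bigr).$$
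To sample from it, draw an example from $D$. With probability $\gamma$, inspect the example and discard it if it lies outside $F$. Repeat until an example is kept. Since $\gamma\le1/2$, each sample takes at most $2$ draws and $2\gamma$ inspections in expectation. (Bounded reweighting is familiar from smooth boosting [11]. Here the weights tend to $1$, which is what saves evaluations.)

**Lemma 7:** *Let $\epsilon_0\le1/4$. Let $h_1,h_2,h_3$ be hypotheses, and let $E_i$ be the set on which $h_i$ errs. Suppose that*
$$D(E_1)\le\epsilon_0,\qquad D_{E_1}(E_2)\le\epsilon_0,\qquad D_{E_1\triangle E_2}(E_3)\le\epsilon_0 .$$
*Then one of $h_1$, $h_2$, $h_3$ and their majority has error at most $(1-\gamma/12)\epsilon_0$ under $D$.*

**Proof:** The inequality $D_F(E)\le\epsilon_0$ says that
$$(1-\gamma)D(E)+\gamma D(E\cap F)\le\epsilon_0\bigl(1-\gamma+\gamma D(F)\bigr).$$
If also $D(E)>(1-\gamma/12)\epsilon_0$, then it follows that
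$$D(E\cap F)\le\epsilon_0D(F)+\epsilon_0/12. \tag{2}$$
Assume that $h_2$ and $h_3$ both have error above $(1-\gamma/12)\epsilon_0$, so that (2) applies to both. Write $u=D(E_1\cap E_2)$. By (2),
$$u\le\epsilon_0^2+\epsilon_0/12.$$
Put $\lambda=\gamma/(1-\gamma)\le1$. The first inequality of the proof, applied to $E_2$, gives $D(E_2)\le\epsilon_0+\lambda(\epsilon_0^2-u)$. Therefore
$$D(E_1\triangle E_2)\le2\epsilon_0-2u+\lambda(\epsilon_0^2-u).$$
The majority errs exactly on the union of $E_1\cap E_2$ and $E_3\cap(E_1\triangle E_2)$. By (2), its error is at most
$$u+\epsilon_0D(E_1\triangle E_2)+\frac{\epsilon_0}{12}\;\le\;3\epsilon_0^2-2\epsilon_0^3+\bigl(1-(2+\lambda)\epsilon_0\bigr)(u-\epsilon_0^2)+\frac{\epsilon_0}{12}.$$
The coefficient of $u-\epsilon_0^2$ lies in $[0,1]$. Hence the error is at most $3\epsilon_0^2+\epsilon_0/6\le\frac{11}{12}\epsilon_0$. ■

Enumerate all programs as $\mathrm A_1,\mathrm A_2,\dots$. With $\mathrm A_i$ we associate the following process. It runs $\mathrm A_i$ on $(n,\epsilon_0,\delta)$ to obtain $s$, and computes $\gamma$ from (1). We may round $\gamma$ down to a power of two, which affects only constants. The process then performs trials $j=1,2,\dots$, each consisting of three steps.

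1. *Produce candidates.* If $\beta\ge\gamma$, run $\mathrm A_i$ once under $D$, take its output as the only candidate, and set $g=\beta\epsilon$. Otherwise, run it under $D$, then under $D_{E_1}$, and then under $D_{E_1\triangle E_2}$. Take the three outputs and their majority as candidates, and set $g=\gamma\epsilon/12$.
2. *Clock them.* Let $m=\lceil128(\ln(1/\delta)+i+j)\epsilon/g^2\rceil$. Evaluate each candidate on $m$ fresh examples, and record the longest time taken. Modify the candidate so that it outputs $0$ whenever it exceeds this time.
3. *Test them.* Evaluate each modified candidate on $m$ further examples. Accept it if it errs on at most an $\epsilon-g/2$ fraction of them.

Algorithm U interleaves all the processes by the schedule of [4, Section 2.3]. Under this schedule, the first $L$ steps of process $i$ are completed within $C_iL$ steps, where $C_i$ depends only on $i$. Algorithm U outputs the first accepted hypothesis. By Step 2, this hypothesis can be evaluated within the time that U has spent. (For $\epsilon>1/4$, algorithm U works with $\epsilon=1/4$.)

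We first bound the probability of a wrong output. A candidate with error above $\epsilon$ is accepted with probability at most
$$\exp\bigl(-mg^2/(8\epsilon)\bigr)\le\delta\,2^{-i-j}/4.$$
Summing over the candidates and over all $i$ and $j$ gives at most $\delta$, whatever the target is.

We now bound the running time. Let $\mathrm A_i=\mathrm A$, and let the target be in $\mathcal C_n$. Each call to A succeeds with probability at least $1/2$, conditioned on the earlier calls. Hence, with probability at least $1/8$, some candidate has error at most $\epsilon-g$. This is immediate when $\beta\ge\gamma$, and follows from Lemma 7 otherwise.

By symmetry, the inputs on which this candidate is slower than on all $m$ examples of Step 2 have expected mass at most $1/(m+1)$. So clocking adds more than $g/4$ to its error with probability at most $4/(gm)\le1/32$. By Chebyshev's inequality, a candidate with error at most $\epsilon-3g/4$ is rejected with probability at most $16\epsilon/(mg^2)\le1/8$. Thus each trial ends in acceptance with probability at least $1/11$, regardless of earlier trials.

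Step 1 takes expected time $O(t)$ when $\beta\ge\gamma$. When $\beta<\gamma$, it takes expected time $O(t+\gamma sT)$, and in this case $\gamma s\le q/\gamma^2=O(k)$. In both cases $g=\Theta((\beta+\gamma)\epsilon)$, so Steps 2 and 3 take time $O((i+j)kT)$. The expected time until process $i$ accepts is therefore
$$\sum_{j\ge1}(10/11)^{j-1}\cdot O\bigl(t+(i+j)kT\bigr)=O(t+kT).$$
The same argument, applied to an exponential-time learner for the class of all functions, shows that U halts with probability 1 on every target. So U is universal. Finally, U uses the programs and their hypotheses only by running them, and so the proof holds relative to every oracle. ■

### 2.5 Proof of Theorem 5

Throughout, $n$ is sufficiently large. In the remaining dimensions the class contains only the zero function. Put $\mu=\epsilon_0s$. The assumptions give $\gamma=(q/s)^{1/3}=o(1)$, as well as
$$\gamma^2\mu\ge\tfrac12(\epsilon s)^{1/3}\bigl(\ln(1/\delta)\bigr)^{2/3}\ge n,\qquad k\le q/\gamma^2=\gamma s. \tag{3}$$

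**The oracle.** The oracle has a separate part $\mathcal O_n$ for each dimension. This part is specified by the following objects.

- A function $c:\{0,1\}^n\to\{0,1\}$. We set $\mathcal C_n=\{c\}$.
- Sets $\{0,1\}^n\supseteq R_1\supseteq R_2\supseteq R_3=\emptyset$. We write $f_j=c\oplus\mathbf 1_{R_j}$.
- Distinct keys $\kappa_1,\kappa_2,\kappa_3\in\{0,1\}^n$, where $\kappa_1=0^n$.
- For each set $S$ of at most $s$ points, a threshold $\theta(S)\in[(1-2\gamma)\mu,(1-\gamma)\mu]$.

It answers two kinds of queries, and returns $0$ on malformed ones.

- $\mathrm{Key}(S)$, where $|S|\le s$ and the query is padded to length at least $ns$. The answer is $\kappa_3$ if $|S\cap R_2|>(1-\gamma)\mu$. Failing this, it is $\kappa_2$ if $|S\cap R_1|>\theta(S)$. Otherwise it is $\kappa_1$.
- $\mathrm{Eval}(\kappa,x)$, where the query is padded to length at least $T$. The answer is $f_j(x)$ if $\kappa=\kappa_j$, and $0$ if $\kappa$ is not one of the keys.

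Note that $S$ is a set, so repeating a known mistake does not raise the counts.

**The learner.** The learner draws $s$ examples and stores them in a trie. It asks $\mathrm{Key}(S)$, where $S$ is the set of points drawn, and receives some $\kappa_j$. Its hypothesis returns the stored label for $x\in S$, and $\mathrm{Eval}(\kappa_j,x)$ for all other $x$. The resources are $(O(ns),s,O(T))$.

**Claim 8:** *For every choice of $\mathcal O_n$, this learner succeeds at $(n,\epsilon_0,\delta)$.*

**Proof:** If the answer is $\kappa_j$, then $|S\cap R_j|\le(1-\gamma)\mu$ and the error is $D(R_j\setminus S)$. For $j=3$ the error is zero.

Fix $j\in\{1,2\}$, and define $Y_1,\dots,Y_s$ as follows. If the part of $R_j$ not seen before the $i$-th draw has mass above $\epsilon_0$, let $Y_i$ indicate that this draw lands in that part. Otherwise let $Y_i=1$. Conditioned on the past, $Y_i=1$ with probability at least $\epsilon_0$, so $\sum_iY_i$ dominates a binomial variable of mean $\mu$. Moreover, if $D(R_j\setminus S)>\epsilon_0$ then $\sum_iY_i=|S\cap R_j|$. Hence
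$$\Pr\bigl[D(R_j\setminus S)>\epsilon_0\ \text{ and }\ |S\cap R_j|\le(1-\gamma)\mu\bigr]\le e^{-\gamma^2\mu/2}.$$
By (3), the learner fails with probability at most $2e^{-n/2}\le\delta$. ■

This proves Part 1. Since $\epsilon_0\le1/4$, boosting [10] turns this learner into a polynomial-time learner for all values of the error and confidence parameters.

**Two kinds of targets.** Let U be any oracle algorithm, run with parameters $(n,\epsilon,\delta)$ under the uniform distribution. Put
$$B=kT/300,\qquad \rho_0=(1-4\gamma)\epsilon_0,\qquad \rho_1=(1+\gamma)\epsilon.$$
For a fixed oracle, let $p_0$ be the probability that U halts within $B$ steps on the target $c$. Let $p_1$ be the same probability for the random target $c'=f_1\oplus\mathbf 1_{R'}$, where $R'$ contains each point independently with probability $\rho_1$.

**Claim 9:** *If* U *is universal relative to the oracle, then $p_1\le2\delta$.*

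**Proof:** Condition on a run that halts within $B$ steps. This fixes the hypothesis, and fixes $c'$ on at most $B$ points. On the other points the hypothesis errs independently, each time with probability at least $\min\{\rho_1,1-\rho_1\}=\rho_1$. Both $B$ and $1/(\gamma\epsilon)$ are polynomially bounded, so Hoeffding's inequality shows that the error exceeds $\epsilon$ with probability at least $1/2$. Since U must succeed on every target, $p_1/2\le\delta$. ■

**Claim 10:** *Fix all parts of the oracle other than $\mathcal O_n$. Then for some choice of $\mathcal O_n$, either $p_0<2/3$ or $p_1>2\delta$.*

**Proof:** Suppose not, and choose $\mathcal O_n$ at random as follows. The function $c$ and the keys $\kappa_2,\kappa_3$ are uniform, subject to the keys being distinct. Independently of these and of all other points, each point is placed in $R_2$ with probability $3\epsilon_0/4$ and in $R_1\setminus R_2$ with probability $\rho_0-3\epsilon_0/4$. The thresholds are fixed arbitrarily. Note that $f_1$ is uniform and independent of $(R_1,R_2)$.

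Consider an *ideal* oracle. It answers every Key query with $\kappa_1$, answers $\mathrm{Eval}(\kappa_1,x)$ with $f_1(x)$, and answers all other Eval queries with $0$. Let $P_0$ and $P_1$ be the distributions of the view of U during $B$ steps with the ideal oracle, on the targets $c$ and $c'$ respectively.

Call a point *exposed* once U has seen both its label and its value under $f_1$. At most $B/T=k/300$ points become exposed. Under $P_b$, the first of these two bits is uniform, and the second differs from it with probability $\rho_b$, independently of the past. Nothing else in the view depends on $b$. Now $\rho_1-\rho_0\le5(\beta+\gamma)\epsilon$ and $\rho_1(1-\rho_1)\ge\epsilon/2$, so the chain rule gives
$$\mathrm{KL}(P_0\|P_1)\le\frac k{300}\cdot50(\beta+\gamma)^2\epsilon=\frac{\ln(1/\delta)}6. \tag{4}$$

We next compare the ideal oracle with the real one. They give the same answers unless, in the ideal run, U uses $\kappa_2$ or $\kappa_3$, or submits a set $S$ with $|S\cap R_1|>(1-2\gamma)\mu$. The ideal run is independent of these keys, so the first event has probability $O(B2^{-n})$.

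For the second event, consider the target $c$. The number of exposed points in $R_1$ is dominated by a binomial variable of mean at most $k\epsilon_0/300\le\gamma\mu/300$. It therefore exceeds $\gamma\mu$ with probability at most $2^{-\gamma\mu}$. Conditioned on the view at the moment $S$ is submitted, the unexposed points of $S$ lie in $R_1$ independently with probability $\rho_0$. The number that do has mean at most $(1-4\gamma)\mu$, and exceeds $(1-3\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/3}$. For the target $c'$, the ideal run is independent of $R_1$, and the latter estimate applies to all of $S$.

By (3), for either target the real and ideal runs differ with probability at most
$$O(B2^{-n})+2^{-n}+Be^{-n/3}\le\delta.$$
Let $H$ be the event that U halts within $B$ steps. Our supposition now yields $P_0(H)\ge2/3-\delta\ge1/2$ and $P_1(H)\le3\delta$. Since $\delta\le1/144$,
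$$\mathrm{KL}(P_0\|P_1)\ge\frac12\ln\frac1{3\delta}-\ln2=\frac12\ln\frac1{12\delta}\ge\frac{\ln(1/\delta)}4,$$
which contradicts (4). ■

**Fixing the oracle.** We proceed in stages, treating each oracle algorithm infinitely often. In a stage for U, pick a large $n$ for which $\mathcal O_n$ is not yet fixed. Fix arbitrarily the finitely many other parts that can be queried within $B$ steps and are still unfixed. Then choose $\mathcal O_n$ by Claim 10. Later stages do not affect $p_0$ or $p_1$. Parts that are never fixed in this way are chosen arbitrarily.

If U is universal relative to the final oracle, then Claim 9 implies that $p_0<2/3$ in each of its stages. Its expected running time in these dimensions is at least $B/3=kT/900$. Theorem 5 follows. ■

**Remark:** The proof bounds the number of Eval queries. It applies unchanged if U is allowed $k/300$ such queries and any polynomial number of other steps.

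### 2.6 Proof of Theorem 6

Error $\epsilon/2$ should be out of reach without $\kappa_3$, but there is one danger. If the thresholds were all equal, a hypothesis could store a set $S$ that lies exactly at the threshold. It could then decide whether $x\in R_1$ by asking $\mathrm{Key}(S\cup\{x\})$. We prevent this by making the thresholds random. Both this device and the counting of transcripts below are borrowed from adaptive data analysis [1, 2].

Choose $\mathcal O_n$ at random as in Claim 10, but now let the thresholds be independent, with
$$\Pr\bigl[\theta(S)<(1-2\gamma)\mu+v\bigr]=\sin^2\frac{\pi v}{2\gamma\mu}\qquad(0\le v\le\gamma\mu).$$
With the present parameters, $\mu=s/4$ and $\gamma\mu=\Theta(s^{2/3})$, and each point lies in $R_2$ with probability $3/16$.

Given a learner M, consider the following experiment. Run M with parameters $(n,\epsilon/2,\delta)$ under the uniform distribution, and evaluate its hypothesis at a fresh uniform point $x$. Cut off each of the two phases after $ns^2/1000$ steps, and predict $0$ if either is cut off. The experiment makes at most $Q=s/500$ well-formed queries to $\mathcal O_n$. If M succeeds within these time limits, then the prediction is wrong with probability at most $1/8+1/200=0.13$. We show that, for a random $\mathcal O_n$, it is wrong with probability at least $3/16-o(1)$.

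We first eliminate $\kappa_3$. Modify the oracle by deleting the rule that releases $\kappa_3$, and by treating $\kappa_3$ as a non-key in Eval queries. This matters only if the modified run guesses $\kappa_3$, which has probability $O(Q2^{-n})$, or submits a set $S$ with $|S\cap R_2|>(1-\gamma)s/4$.

To bound the latter event, fix $c$, the keys, the examples, $x$ and all coins. These are independent of $R_2$. The modified run is now a binary decision tree of depth at most $Q$, so at most $2^Q$ sets appear in it. For each of them, Hoeffding's inequality gives
$$\Pr\bigl[|S\cap R_2|>7s/32\bigr]\le e^{-s/512}.$$
Since $(1-\gamma)s/4\ge7s/32$ and $2^{s/500}e^{-s/512}=o(1)$, we may work with the modified oracle.

We next show that the modified oracle hides $c(x)$. With probability $1-o(1)$, the point $x$ is not among the examples. Assume this, and condition on $x\notin R_1\setminus R_2$. Let $z=1$ if $x\in R_2$, and $z=0$ if $x\notin R_1$. Fix $x$, the function $f_1$, the sets $R_1$ and $R_2$ away from $x$, the keys, the examples and the coins. This fixes $f_2$ as well. Only $z$ and the thresholds remain random, and $c(x)=f_1(x)\oplus z$.

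The bit $z$ affects the run only by changing counts $|S\cap R_1|$ by at most one. A new Key query returns $\kappa_2$ with probability $\sin^2\varphi_z$, where $\varphi_0,\varphi_1\in[0,\pi/2]$ and $|\varphi_0-\varphi_1|\le\pi/(2\gamma\mu)$. The affinity between the two distributions of the answer is therefore
$$\cos(\varphi_0-\varphi_1)\ge1-O(s^{-4/3}).$$
Hence the affinity between the two distributions of the whole run is at least $1-O(Qs^{-4/3})=1-o(1)$, and their statistical distance is $o(1)$. It follows that the overall probability of a wrong prediction is at least
$$\min\bigl\{\Pr[x\in R_2],\ \Pr[x\notin R_1]\bigr\}-o(1)=\tfrac3{16}-o(1).$$

Thus, for large $n$ and any fixing of the other parts, some choice of $\mathcal O_n$ makes the experiment err with probability above $0.13$. The experiment depends on only finitely many parts of the oracle. We may therefore add infinitely many such stages for each M to the construction of Section 2.5. Theorem 6 follows. ■

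### 2.7 Extensions

As noted in [4], Theorem 1 also holds for learning under a fixed distribution. Lemma 7 is not available in that model, since the learner promises nothing under a reweighted distribution. There the price of equal accuracy is exponential, and no oracle is needed to show it.

**Proposition 11:** *Let $\mathcal C_n$ consist of all functions that equal $1$ on at most a quarter of $\{0,1\}^n$. Under the uniform distribution, $\mathcal C$ can be learned to error $1/4$ in constant time with no examples. Yet any algorithm that succeeds on every target under the uniform distribution, with $\epsilon=1/4$ and $\delta\le1/2$, draws $\Omega(2^{n/2})$ examples in expectation on some target in $\mathcal C_n$.*

**Proof:** The zero hypothesis proves the first assertion. For the second, let $c_0$ and $c_1$ be random functions whose values are independent bits, of means $1/4-2^{-n/3}$ and $1/4+2^{-n/3}$ respectively. By Hoeffding's inequality, $c_0\in\mathcal C_n$ with probability $1-o(1)$.

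As in Claim 9, a hypothesis produced from at most $2^{n/2}$ examples of $c_1$ has error above $1/4$ with probability $1-o(1)$. So on $c_1$ the algorithm halts this early with probability at most $\delta+o(1)$. The divergence between its views of $2^{n/2}$ examples of $c_0$ and of $c_1$ is $O(2^{n/2}\cdot2^{-2n/3})=o(1)$. By Pinsker's inequality, it halts this early on $c_0$ with probability at most $1/2+o(1)$. ■

## 3 Discussion

**Reaching an accuracy versus confirming it:** In Theorem 5, a universal algorithm can obtain a good enough hypothesis as quickly as the specialized learner, up to a constant factor. The extra time goes into making sure that it may halt. The exponent $5/3$ arises because it can do this in two ways: by measuring the error more precisely, or by lowering the error until a coarser measurement suffices.

**The role of the oracle:** If $t=\Omega(kT)$, then Theorem 4 removes the loss at no asymptotic cost. A gap can therefore appear only for learners that produce a hypothesis much faster than they could evaluate it on their own sample. The oracle supplies such a learner, and ensures that $k$ evaluations take $k$ times as long as one. We leave open whether the same lower bound follows from standard complexity assumptions.

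## A Details on the Inequalities Used

The proofs rely on the following standard facts.

- **Tail bounds.** Let $X$ be a sum of $m$ independent indicators, and let $0<\gamma\le1$.
  - If $\mathbb EX\ge\mu$, then $\Pr[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.
  - If $\mathbb EX\le\mu$, then $\Pr[X\ge\mathbb EX+\gamma\mu]\le e^{-\gamma^2\mu/3}$.
  - If $r\ge6\,\mathbb EX$, then $\Pr[X\ge r]\le2^{-r}$.
  - A deviation of $r$ from the mean, in a given direction, has probability at most $e^{-2r^2/m}$ (Hoeffding).

- **Divergence.** The divergence $\mathrm{KL}$ of a bit of mean $\rho_0$ from a bit of mean $\rho_1$ is at most $(\rho_1-\rho_0)^2/(\rho_1(1-\rho_1))$. For every event $H$,
$$\mathrm{KL}(P_0\|P_1)\ge P_0(H)\ln\frac1{P_1(H)}-\ln2.$$
The statistical distance between $P_0$ and $P_1$ is at most $\sqrt{\mathrm{KL}(P_0\|P_1)/2}$ (Pinsker).

- **Affinity.** The affinity of $P_0$ and $P_1$ is $\alpha=\sum_\omega\sqrt{P_0(\omega)P_1(\omega)}$, and their statistical distance is at most $\sqrt{1-\alpha^2}$. Suppose two processes have at most $Q$ steps, and that after every common history the distributions of the next step have affinity at least $\alpha_0$. Then, by induction on $Q$, their transcripts have affinity at least $\alpha_0^Q$.
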